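# A Short Proof that the Tikhonov Layer Has a Global Receptive Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tikhonov layer of Tremblay, Ricaud and Bianchi propagates node features with the matrix $R=(p(L)+Q)^{-1}Q$, where $L$ is the normalized graph Laplacian, $p$ is a polynomial and $Q$ is a positive diagonal matrix. They prove that its receptive field is global: under a support condition on $p(L)$, for almost every $Q$, no entry of $R$ vanishes within a connected component. Their proof expands a cofactor along a shortest path and rules out cancellations. We give a proof in two short paragraphs, using only the identity for the difference of two inverses and Fubini's theorem. The support of $R$ is almost always a transitive relation, and transitivity forces it to fill each component. The argument works under a weaker hypothesis and also covers discrete random scores. We further derive their injectivity and identifiability results from one explicit formula.

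## 1 Introduction

A graph neural network layer mixes the features of the $n$ nodes of a graph through a propagation matrix $R$. Node $j$ influences node $i$ in this step exactly when $R_{ij}\neq0$. For a polynomial filter of degree $K$, this influence stops after $K$ hops. Tremblay, Ricaud and Bianchi [1] use instead

$$R=(p(L)+Q)^{-1}Q,\qquad Q=\operatorname{diag}(q_1,\dots,q_n),$$

with learned positive scores $q_i$. Their abstract announces two structural guarantees: one such layer has a global receptive field, and $R$ determines $Q$ once $p$ is fixed. The first [1, Proposition 3.4] has by far the longest proof in their paper, and we regard it as their main theorem. We reprove both.

**Research question.** The off-diagonal entries of $p(L)$ can have either sign, so contributions from different routes between two nodes can cancel. This does happen for particular values of $Q$ (Section 4). Can one show that it almost never happens without computing these contributions?

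**Proposed contribution.** Let $H=(p(L)+Q)^{-1}$, which has the same zeros as $R$. If only the score $q_k$ changes, to $q'_k$, then the new inverse $H'$ satisfies

$$H_{ij}-H'_{ij}=(q'_k-q_k)\,H_{ik}H'_{kj}. \tag{1}$$

So, with the other scores fixed, at most one value of $q_k$ gives $H_{ij}=0$ together with $H_{ik}H_{kj}\ne0$. For almost every $Q$ the relation "$H_{ij}\neq0$" is therefore transitive, and $H$ is block diagonal with no zero inside a block. Its inverse $p(L)+Q$ is block diagonal for the same partition, so no edge can join two blocks. This is the whole argument.

**Additional properties.** The proof needs $p(L)$ to be nonzero only on the edges of the graph. With no support hypothesis at all, it identifies the generic zero pattern of $R$, and it bounds the failure probability for independent random scores. Separately, applying $R^{-1}$ to one positive vector reveals all the scores up to a common factor. This yields Propositions 3.6–3.8 of [1] together.

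## 2 Related works

**Determinant expansions.** The proof in [1] writes $R_{ij}$ by Cramer's rule and chooses a shortest path in an auxiliary $K$-hop graph. It then shows that the associated monomial arises from a single permutation in the Leibniz formula, and concludes because a nonzero polynomial has a null zero set.

The underlying matrix fact is older. If $A$ is irreducible and $Z$ is a diagonal matrix of indeterminates, then the adjugate of $A+Z$ has no zero entry. We follow Chatterjee et al. [2] in crediting this to the line of work on principal minors of Hartfiel and Loewy [3]; we have not compared our argument with the original text of [3]. The analogous statement when all nonzero entries are generic is classical in sparse linear algebra [4]. We claim no novelty for the fact itself, and we use none of these results.

**Series expansions.** One can replace the determinant by a power series. Lindblad and Guerrero [5] prove that eigenvector entries of a matrix with generic diagonal do not vanish by isolating one shortest path in a perturbation series. The shortest earlier route to the present theorem that we know is of this kind: expand $R=\sum_m(-Q^{-1}p(L))^m$ for large scores and isolate the monomial of a shortest path.

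Both routes need an expansion, a choice of path, a non-cancellation argument, and a theorem on zero sets of polynomials or analytic functions. Our proof of generic non-vanishing needs none of these four steps.

**Rank-one perturbations and transitivity.** Identity (1) is the rank-one resolvent identity, a form of the Sherman–Morrison formula [6]. Varying one diagonal entry while freezing the others is a standard technique for random Schrödinger operators; see Jakšić and Last [7]. The closest mechanism appears in Leonelli [8, Theorem 8], who shows by expanding minors that generically perturbing a variance in a Gaussian graphical model joins the neighbours of that vertex. That the zeros of a transitive matrix pass to its inverse is also known [9, Appendix]; we need only the immediate symmetric case. Our contribution is to combine these ideas so that no expansion is needed.

**Inverse positivity.** For increasing affine $p$, the proof in [1] invokes the theory of $M$-matrices [10]. We include the classical Neumann series argument for this case so that nothing is left to a citation.

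## 3 Methodology

Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with positive edge weights, adjacency matrix $A$, degrees $d_i$, and $D=\operatorname{diag}(d_i)$. Its normalized Laplacian is $L=I-D^{-1/2}AD^{-1/2}$, with the row and column of an isolated node set to zero. The eigenvalues of $L$ lie in $[0,2]$.

As in [1], $p$ is a polynomial of degree $K\geq1$ with $0<p<1$ on $[0,2]$. For $q\in(0,\infty)^n$, put

$$P=p(L),\qquad Q=\operatorname{diag}(q),\qquad H=(P+Q)^{-1},\qquad R=HQ .$$

The matrices $P$, $P+Q$ and $H$ are symmetric positive definite. In particular $H_{jj}>0$. Since $R_{ij}=H_{ij}q_j$, the entries of $R$ and $H$ have the same signs.

### 3.1 Theoretical properties

The statements are collected here and proved in Appendix A.

**Definition 3.1 (Support conditions).** Following [1], $P$ has *complete $K$-hop support* if its nonzero entries are exactly those indexed by nodes at hop distance at most $K$. We say that $P$ *covers the edges* if $P_{ik}\ne0$ for every edge $\{i,k\}$ of $\mathcal G$.

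Since $K\ge1$, the first condition implies the second. The next statement therefore contains all of [1, Proposition 3.4].

**Proposition 3.1 (Global receptive field).**

(i) For nodes $i,j$ in different connected components of $\mathcal G$, $R_{ij}=0$.

(ii) Suppose $p(\lambda)=a+b\lambda$ with $b>0$. Then, for every $q$, $R_{ij}>0$ whenever $i,j$ share a component.

(iii) Suppose $P$ covers the edges. Then, for Lebesgue-almost every $q$, $R_{ij}\neq0$ simultaneously for all $i,j$ that share a component.

The proof of (iii) also describes what happens for an arbitrary admissible $p$. Let $\Gamma(P)$ be the graph that joins distinct nodes $i,k$ when $P_{ik}\neq0$. Call $q$ *regular* if

$$R_{ij}\ne0\iff i\text{ and }j\text{ share a component of }\Gamma(P).$$

**Proposition 3.2 (Exact support and random scores).** Almost every $q$ is regular. Moreover, let $q_1,\dots,q_n$ be independent positive random variables with $\mathbb P(q_k=t)\le\varepsilon$ for all $k$ and $t$. Then

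$$\mathbb P(q\text{ is not regular})\le \tfrac12\,n(n-1)(n-2)\,\varepsilon .$$

Thus the receptive field is generically global if and only if $\Gamma(P)$ and $\mathcal G$ have the same components. Taking $\varepsilon=0$ covers all atomless laws, with or without a density. Taking $\varepsilon=1/N$ covers scores drawn uniformly from $N$ values.

We turn to the second guarantee. Define a positive vector $u$ by $u_i=\sqrt{d_i}$, except that $u_i=1$ at isolated nodes.

**Proposition 3.3 (Recovering the parameters).** Let $B=R^{-1}-I$. Then

$$\frac{q_i}{p(0)}=\frac{u_i}{(Bu)_i}\quad\text{for all } i,\qquad\qquad p(L)=QB. \tag{2}$$

On a fixed graph, this has the following consequences.

(i) If $(p,Q)$ and $(p',Q')$ give the same $R$, then $Q'=\alpha Q$ and $p'(L)=\alpha\,p(L)$, with $\alpha=p'(0)/p(0)>0$.

(ii) For fixed $p$, the map $Q\mapsto R$ is injective.

(iii) Let $F$ be a matrix with $n$ rows and rank $n$. Suppose two families of $J$ parameter pairs satisfy $R'_cF=R_{\pi(c)}F$ for all $c\in\{1,\dots,J\}$ and some permutation $\pi$. Then there are $\alpha_c>0$ with $Q'_c=\alpha_cQ_{\pi(c)}$ and $p'_c(L)=\alpha_c\,p_{\pi(c)}(L)$.

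These are Propositions 3.7, 3.6 and 3.8 of [1], respectively. The original proof of (ii) is already very short. The gain is in (i), where (2) replaces a commutation argument followed by a comparison of connected components.

## 4 Examples

Two examples show that Proposition 3.1(iii) needs both the exceptional set and some hypothesis on $p$.

**A cancellation.** Take the unweighted path $1-2-3$ and

$$p(\lambda)=\tfrac12-\tfrac13(1-\lambda)+\tfrac19(1-\lambda)^2 ,$$

which maps $[0,2]$ onto $[5/18,17/18]$. Then

$$P_{11}=P_{33}=\tfrac59,\qquad P_{22}=\tfrac{11}{18},\qquad P_{12}=P_{23}=-\tfrac1{3\sqrt2},\qquad P_{13}=\tfrac1{18},$$

so $P$ has complete $2$-hop support. Nevertheless,

$$H_{13}=\frac{P_{12}P_{23}-P_{13}(P_{22}+q_2)}{\det(P+Q)}=\frac{7/18-q_2}{18\det(P+Q)}$$

vanishes on the plane $q_2=7/18$. Each line parallel to the second axis meets this plane once, which is the most that (1) allows.

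**A filter that misses the edges.** On a connected bipartite graph with at least one edge, take $p(\lambda)=\frac14+\frac12(1-\lambda)^2$. The components of $\Gamma(P)$ are the two sides of the graph. Hence $R_{ij}=0$ for every $Q$ when $i$ and $j$ lie on opposite sides.

## 5 Concluding remarks

The global receptive field of the Tikhonov layer follows from a statement about three nodes at a time: if $j$ influences $k$ and $k$ influences $i$, then $j$ influences $i$, apart from a null set of scores. Like the original theorem, this concerns only which entries vanish. It gives no lower bound on their size, and we have not revisited the decay estimate or the other approximation results of [1]. It also does not prevent a trained network from producing scores in the exceptional set.

## A Proofs

**Proof of Proposition 3.1.**

*(i)* The matrix $L$ is block diagonal over the components of $\mathcal G$. Hence so are $P+Q$ and its inverse $H$.

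*(ii)* Choose $c$ larger than every eigenvalue of $P+Q$, and set $N=I-(P+Q)/c$. Its diagonal is positive. Its off-diagonal entries $-bL_{ik}/c$ are nonnegative, and positive on edges. Its eigenvalues lie in $(0,1)$, so $H=c^{-1}\sum_{m\ge0}N^m$. Every term is entrywise nonnegative, and $(N^m)_{ij}>0$ when $m$ is the hop distance between $i$ and $j$.

*(iii) Step 1: transitivity.* For nodes $i,j,k$, let

$$E_{ijk}=\{q\in(0,\infty)^n:\ H_{ij}=0,\ \ H_{ik}H_{kj}\neq0\}.$$

This is a Borel set, as $H$ is continuous in $q$. Suppose $q,q'\in E_{ijk}$ agree outside coordinate $k$. The $(i,j)$ entry of the identity $H-H'=H(Q'-Q)H'$ reads

$$0=(q'_k-q_k)\,H_{ik}H'_{kj}.$$

The last two factors are nonzero, so $q=q'$. Thus $E_{ijk}$ meets each line parallel to the $k$-th axis at most once, and it is null by Fubini's theorem.

*Step 2: blocks.* Take $q$ outside the finitely many sets $E_{ijk}$. Fix $j$ and let $S=\{k:H_{kj}\ne0\}$, which contains $j$. If $i\notin S$ and $k\in S$, then $H_{ij}=0$ and $H_{kj}\neq0$, so $H_{ik}=0$ because $q\notin E_{ijk}$. The symmetric matrix $H$ is therefore block diagonal for the partition $(S,S^c)$, and so is its inverse $P+Q$. Since $P$ covers the edges, no edge leaves $S$. Hence $S$ contains the component of $j$. ∎

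**Proof of Proposition 3.2.** Take $q$ outside all the sets $E_{ijk}$. Step 2 shows, before any hypothesis on $P$ is used, that $P_{ik}=0$ for $i\notin S$ and $k\in S$. So $S$ contains the component of $j$ in $\Gamma(P)$. It contains nothing else, because $P+Q$, and hence $H$, is block diagonal over the components of $\Gamma(P)$. Thus $q$ is regular, and the first claim follows from Step 1.

For random scores, condition on all coordinates except $q_k$. By Step 1, at most one value of $q_k$ puts $q$ in $E_{ijk}$, so independence gives $\mathbb P(q\in E_{ijk})\le\varepsilon$. The set $E_{ijk}$ is empty if $i=j$, since $H_{ii}>0$. It is also empty if $k\in\{i,j\}$, since $H_{ij}$ is then a factor of $H_{ik}H_{kj}$. Finally, $E_{ijk}=E_{jik}$ by symmetry. A union bound over the remaining $\binom n2(n-2)$ sets gives the estimate. ∎

**Proof of Proposition 3.3.** We have $R^{-1}=Q^{-1}(P+Q)$, so $B=Q^{-1}P$, which is the second formula in (2). At a non-isolated node,

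$$(Lu)_i=\sqrt{d_i}-d_i^{-1/2}\sum_kA_{ik}=0,$$

and the row of $L$ at an isolated node is zero. Hence $Lu=0$ and $Pu=p(0)u$. It follows that $(Bu)_i=p(0)u_i/q_i>0$, which is the first formula.

By (2), $R$ determines $Q/p(0)$, and then $p(L)/p(0)$. This proves (i). When $p'=p$ we have $\alpha=1$, which proves (ii). For (iii), multiply by a right inverse of $F$ to get $R'_c=R_{\pi(c)}$, and apply (i). ∎
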